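# Boosting using Branching Programs: A Nearly Linear Bound for Every Index Function and a Superlinear Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mansour and McAllester showed that, under the $\gamma$-weak index reduction hypothesis, the index of a branching program $T$, and hence its training error, can be made to decline as $\exp(-\Omega(\gamma\sqrt{|T|}))$. They asked for a better upper bound or for a lower bound. We give both. For every index function we obtain the rate $\exp(-\Omega(\gamma|T|\ln\ln|T|/\ln^2|T|))$. We then show that a power of the logarithm must be lost. Even for constant $\gamma$, a leveled program with training error $e^{-t}$ may need $\Omega(t(\ln t/\ln\ln t)^{1/3})$ nodes, whatever its width and however often it repeats predicates. Thus the optimal size of leveled programs is $t(\ln t)^{\Theta(1)}$, and a purely exponential rate is impossible for them.

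## 1. INTRODUCTION

Top-down decision tree algorithms measure progress by an index function, which records how mixed the labels at the leaves are. Kearns and Mansour [KM96] showed that a weak learner can always reduce a suitable index by a fixed fraction $\gamma$. Mansour and McAllester [MM02] used this property to grow a leveled branching program. Their theorem holds for every index function. It reaches index $\varepsilon$ with depth $O(\Lambda)$ and roughly $\Lambda^2$ nodes, where

$$\Lambda=\gamma^{-1}\ln(1/\varepsilon).$$

They left open whether this size is necessary.

Later branching program boosters [KS05, LS05, LS08] added tolerance to noise, but their size bounds remain quadratic in $\ln(1/\varepsilon)$. The best bound we know how to assemble from published results comes from voting. If the weak learner has advantage $\delta$, then a majority of $N=O(\delta^{-2}\ln(1/\varepsilon))$ predicates has error $\varepsilon$ [Fre95]. Sinha and Thathachar [ST97] compute such a majority with $O(N\ln^3N/(\ln\ln N\,\ln\ln\ln N))$ nodes.

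That route does not recover the theorem of [MM02]. First, the advantage can be of order $\gamma$, and then $N$ is quadratic in $1/\gamma$. Confidence-rated voting [SS99] addresses this for the index $2\sqrt{q(1-q)}$. Second, a vote controls the error, and the index can be far larger. For the index $1/\log_2(1/\min(q,1-q))$, a leaf has index $\varepsilon$ only when its minority fraction is $2^{-1/\varepsilon}$.

Our first result reaches index $\varepsilon$ with $O(\Lambda\ln^2\Lambda/\ln\ln\Lambda)$ nodes for every index function, with an absolute constant. Alternatively, it keeps the depth $O(\Lambda)$ of [MM02] and has size $O(\Lambda^{1+\eta})$, for any fixed $\eta>0$. The main step extracts from an arbitrary index function a test whose two kinds of error decay at different rates, matched to the behavior of the index near zero. To evaluate the test we use multiplicative weights [FS99], sampling of voters [SFBL98], and the Chinese remainder technique of [Lup65, ST97]. These three devices are not new.

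Our second result is a lower bound. The bound $\Omega(\Lambda)$ holds for all programs and goes back in substance to Freund [Fre95]. It counts distinct predicates, so it cannot exceed $\Lambda$. The superlinear bounds for majority [AM88, BPRS90] use inputs near the threshold, which the weak learning hypothesis excludes. We prove a superlinear bound for leveled programs that only have to distinguish inputs with at most one third ones from inputs with at least two thirds ones. To our knowledge, this is the first such bound with no restriction on width or on repeated tests.

The lower bound draws on several earlier ideas. Chaudhuri and Radhakrishnan [CR96] fixed few variables to simplify constant-depth circuits for approximate majority. Barrington and Straubing [BS95] studied bounded-width programs through their transition maps. Zero-sum theorems were applied to modular circuits in [CGPT06], and the selection of a good scale by averaging is in the spirit of Valiant [Val77].

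Section 2 gives the definitions. Section 3 presents and analyzes the algorithm, Section 4 proves the lower bounds, and Section 5 lists what remains open.

## 2. PRELIMINARIES

### 2.1. Learning Model

Let $f:\mathscr X\to\{0,1\}$ be a target function and $\mathscr H$ a class of predicates on $\mathscr X$. A *sample* is a finite multiset of examples $\langle x,f(x)\rangle$. An example is *positive* if $f(x)=1$ and *negative* otherwise. The training sample $S$ has $m$ examples. We study training error only.

### 2.2. Branching Programs

An $\mathscr H$-BP $T$ is a rooted directed acyclic graph. Each internal node tests a predicate of $\mathscr H$ and has one outgoing edge for each outcome. We write $|T|$ for the number of nodes.

The program is *leveled* if its nodes form levels $V_0,\dots,V_d$, where $V_0$ consists of the root, $V_d$ is the set of leaves, and every edge advances one level. Its *depth* is $d$ and its *width* is $\max_a|V_a|$. Nodes of one level may test different predicates, and a predicate may be tested many times. The programs of [MM02], and ours, are leveled.

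For a leaf $\ell$, let $\hat p_\ell$ be the fraction of $S$ that reaches it, and let $\hat q_\ell$ be the fraction of those examples that are positive. The training error is $\hat\varepsilon(T)=\sum_\ell\hat p_\ell\min(\hat q_\ell,1-\hat q_\ell)$.

### 2.3. The Weak Learning Hypothesis and Index Functions

An *index function* is a continuous $I:[0,1]\to[0,1]$ with $I(0)=I(1)=0$ and $I(q)\ge\min(q,1-q)$, which increases on $[0,\frac12]$ and decreases on $[\frac12,1]$. Put $I(T)=\sum_\ell\hat p_\ell I(\hat q_\ell)$, so that $\hat\varepsilon(T)\le I(T)$.

Consider a distribution $qP+(1-q)Q$, where $P$ is supported on positive examples and $Q$ on negative ones. For a predicate $h$ and $b\in\{0,1\}$ write

$$P_b=P(h=b),\qquad Q_b=Q(h=b),\qquad \pi_b=qP_b+(1-q)Q_b,\qquad q_b=qP_b/\pi_b.$$

Outcomes with $\pi_b=0$ are omitted from all sums.

**Definition 1** [MM02]. Let $0<\gamma\le1$. The *$\gamma$-weak index reduction hypothesis* holds if, for the empirical distribution of every sample, some $h\in\mathscr H$ satisfies

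$$\sum_b\pi_bI(q_b)\le(1-\gamma)I(q).\tag{1}$$

Samples may repeat examples. Since $I$ is continuous and $\mathscr H$ has finitely many restrictions to $S$, the hypothesis extends to every distribution on $S$. A *call to the weak learner* returns such an $h$. Our algorithm uses this freedom to reweight, whereas the algorithm of [MM02] needs only subsets of $S$.

The usual assumption of boosting supplies this freedom. The *$\delta$-weak learning hypothesis* says that for every distribution some $h\in\mathscr H$ has error at most $\frac12-\delta$. The next lemma is from [KM96], apart from its constant.

**Lemma 2.1.** *The $\delta$-weak learning hypothesis implies the $2\delta^2$-weak index reduction hypothesis for $I(q)=2\sqrt{q(1-q)}$.*

*Proof.* The left side of (1) equals $I(q)\sum_b\sqrt{P_bQ_b}$. Weak learning on $(P+Q)/2$ gives $P_1-Q_1\ge2\delta$. Now use $(\sum_b\sqrt{P_bQ_b})^2\le1-(P_1-Q_1)^2$. ∎

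## 3. A BOOSTING ALGORITHM FOR EVERY INDEX FUNCTION

Assume the $\gamma$-weak index reduction hypothesis, fix $0<\varepsilon\le1/16$, and assume that both labels occur in $S$. We build a *test* that accepts almost all negative examples and so few positive ones that the accepted set contributes little to the index. The final program consists of this test and its mirror image.

Let $q_\varepsilon$ be the largest $q\le\frac12$ with $I(q)\le\varepsilon$, and put $q_0=\max(q_\varepsilon,\varepsilon/m)$. Then $0<q_0\le\varepsilon$, and $I(q)>\varepsilon$ for $q_0<q\le\frac12$. A nonempty subset of $S$ whose fraction of positives is at most $q_0$ has index at most $\varepsilon$. Indeed, either this fraction is at most $q_\varepsilon$, or it is less than $1/m$ and hence zero. Define

$$\omega=\varepsilon/16,\qquad t=\ln(1/\omega),\qquad \alpha=t/\ln(1/q_0).$$

Thus $q_0^\alpha=\omega$ and $0<\alpha\le2$.

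A *score* is a function $u(x)=u_{h(x)}$, where $h\in\mathscr H$ and $u_0,u_1\in[-3\alpha/2,\ \ln2]$. Its *loss* at $x$ is $e^{u(x)/\alpha}$ if $x$ is positive and $e^{-u(x)}$ if $x$ is negative. We have $|u|\le3$. Also $2^{1/\alpha}\le(m/\varepsilon)^{(\ln2)/t}\le2m$, so every loss is at most $B=21m$. Set

$$\kappa=\gamma/128,\qquad M=\lceil16B\kappa^{-2}\ln m\rceil,\qquad \theta_i=2^i\gamma/512,\qquad N_i=\lceil8192(i+1)t/\theta_i\rceil,$$

and let $i^*$ be the least $i$ with $\theta_i\ge1$.

**Algorithm.**

1. Give each example weight one. For $j=1,\dots,M$:
   - (a) Normalize the weights separately on the positive and negative examples, obtaining $P$ and $Q$.
   - (b) Obtain a score $u^{(j)}$ from Lemma 3.1.
   - (c) Multiply the weight of each $x$ by $1+\kappa\ell_j(x)/(4B)$, where $\ell_j$ is the loss of $u^{(j)}$.
2. For $i=i^*,\dots,0$, build *stage $i$* of the test:
   - (a) Draw $N_i$ scores independently and uniformly from $u^{(1)},\dots,u^{(M)}$. Let $G_i$ be their average.
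   - (b) Use Lemma 3.4 to approximate $G_i(x)/(16\theta_i)$ modulo 1. Represent the result in $[-\frac12,\frac12)$ and multiply it by $16\theta_i$. Call this number the *estimate*.
   - (c) Accept if the estimate exceeds $\theta_i$, and reject if it is below $-\theta_i$. Otherwise go to stage $i-1$, or reject if $i=0$.

The first lemma is the only place where the hypothesis is used.

**Lemma 3.1.** *For any $P$ and $Q$, one call to the weak learner yields a score whose expected loss is at most $1-\kappa$ under each of $P$ and $Q$.*

*Proof.* We compare $I$ with

$$F(q)=\max(q^\alpha-\omega,0)\,(1-q).$$

Let $c$ be the infimum of $I/F$ on $(q_0,1)$. On this interval $I(q)\ge q(1-q)\ge q_0F(q)$, so $c>0$. Since $F(\frac12)\ge63/512$, we have $c<9$. Moreover $I\ge cF$ on all of $[0,1]$.

Fix $q\in(q_0,1)$ with $I(q)\le(1+\gamma/2)cF(q)$. We claim that $q^\alpha\ge2\omega$. Otherwise $q<\frac12$, and so $I(q)>\varepsilon=16\omega>16F(q)$, contrary to the choice of $q$.

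Call the weak learner on $qP+(1-q)Q$. By (1),

$$\sum_b\pi_bF(q_b)\le(1-\gamma)(1+\gamma/2)F(q)\le(1-\gamma/2)F(q).$$

Since $\pi_b(1-q_b)=(1-q)Q_b$, it follows that

$$\sum_bQ_bq_b^\alpha\le\omega+(1-\gamma/2)(q^\alpha-\omega)\le(1-\gamma/4)q^\alpha.$$

Put $\rho_b=q/q_b=\pi_b/P_b\in(0,\infty]$. Then

$$\sum_bQ_b\rho_b^{-\alpha}\le1-\gamma/4,\qquad \sum_{b:P_b>0}P_b\rho_b\le1.$$

Two averagings turn these ratios into bounded values. Define

$$A_b=\frac{1+\rho_b}2,\qquad e^{-v_b}=\frac{1+A_b^{-2\alpha}}2,$$

and set $v_b=0$ if $\pi_b=0$. Since $A_b\ge\frac12$, we have $-\alpha\ln4\le v_b\le\ln2$. The inequality of arithmetic and geometric means gives $e^{v_b/\alpha}\le A_b$ and $A_b^{-2\alpha}\le\rho_b^{-\alpha}$. Hence

$$\sum_bP_be^{v_b/\alpha}\le1,\qquad \sum_bQ_be^{-v_b}\le1-\gamma/8.$$

Finally let $u_b=v_b-\alpha\gamma/64$. These values lie in the required range, and both expected losses are at most $e^{-\gamma/64}\le1-\kappa$. ∎

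Write $\bar u(x)=M^{-1}\sum_ju^{(j)}(x)$.

**Lemma 3.2.** *Every $x$ in $S$ satisfies $M^{-1}\sum_j\ell_j(x)\le1-\kappa/2$. Consequently $\bar u(x)\le0$ if $x$ is positive, and $\bar u(x)\ge2\theta_0$ if $x$ is negative.*

*Proof.* Let $\eta=\kappa/4$. By Lemma 3.1, the final total weight is at most $m\exp(\eta M(1-\kappa)/B)$. Since $\ln(1+\eta z)\ge\eta(1-\eta)z$ for $z\in[0,1]$, the final weight of $x$ is at least $\exp(\eta(1-\eta)\sum_j\ell_j(x)/B)$. Therefore

$$\frac1M\sum_j\ell_j(x)\le\frac{1-\kappa+B\ln m/(\eta M)}{1-\eta}\le\frac{1-3\kappa/4}{1-\kappa/4}\le1-\frac\kappa2.$$

The remaining assertions follow from $e^z\ge1+z$ and $\kappa/2=2\theta_0$. ∎

The loss bound also controls the fluctuations of a randomly drawn score.

**Lemma 3.3.** *Let $Y\ge-3$ satisfy $\mathbb Ee^Y\le1$, and put $\mu=-\mathbb EY$. If $\bar Y$ is the average of $N$ independent copies of $Y$, then for every $a\ge\mu$,*

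$$\Pr[\,|\bar Y+\mu|\ge a/16\,]\le2e^{-Na/8192}.$$

*Proof.* Let $\varphi(z)=e^z-1-z$, so that $0\le\mathbb E\varphi(Y)\le\mu$. The function $\varphi(z)/z^2$ is positive and increasing, and $\varphi(3)<8\varphi(-3)$. Thus $\varphi(\lambda z)\le8\lambda^2\varphi(z)$ whenever $|\lambda|\le1$ and $z\ge-3$. It follows that

$$\mathbb Ee^{\lambda(Y+\mu)}\le e^{\lambda\mu}(1-\lambda\mu+8\lambda^2\mu)\le e^{8\lambda^2a}.$$

Apply Markov's inequality to $e^{\lambda N(\bar Y+\mu)}$ with $\lambda=\pm1/256$. ∎

The next lemma is a version of the approximate division of [ST97].

**Lemma 3.4.** *Let $g_1,\dots,g_N$ be real functions, each determined by one predicate of $\mathscr H$. Let $p_1,\dots,p_r$ be distinct primes with product $\Pi\ge64N$. There is a leveled $\mathscr H$-BP of depth $rN$ and width at most $64r+\max_kp_k$ whose leaves are labeled by points of $\mathbb R/\mathbb Z$, such that every $x$ reaches a label within $1/64$ of $\sum_jg_j(x)$.*

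*Proof.* Round each $g_j$ to the nearest multiple of $1/\Pi$. This changes the sum by at most $1/128$. By the Chinese remainder theorem, the rounded value equals $\sum_kc_{jk}(x)/p_k$ modulo 1, for integers $c_{jk}(x)$ determined by the predicate of $g_j$.

Let $w_k$ be the least multiple of $p_k$ that is at least $64r$. The program starts at $0$ and makes $r$ passes. During pass $k$ its nodes represent multiples of $1/w_k$ in $\mathbb R/\mathbb Z$, and step $j$ adds $c_{jk}(x)/p_k$. The edges that leave a pass round the current point to the grid of the next pass. These roundings contribute at most $r/(128r)=1/128$ in total. ∎

**Lemma 3.5.** *With probability at least $\frac12$, the test rejects at most $\varepsilon m$ negative examples and accepts at most $\varepsilon q_0m$ positive examples.*

*Proof.* Fix $x$ in $S$. Say that stage $i$ *fails* if $|\bar u(x)|\le4\theta_i$ but $|G_i(x)-\bar u(x)|\ge\theta_i/4$.

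For negative $x$, apply Lemma 3.3 with $Y=-u(x)$ and $a=4\theta_i$, where $u$ is a random score from the list. For positive $x$, apply it with $Y=u(x)/\alpha$ and $a=4\theta_i/\alpha$. Lemma 3.2 gives $\mathbb Ee^Y\le1$ in both cases. The failure probabilities are at most $2\omega^{4(i+1)}$ and $2q_0^{4(i+1)}$, respectively. Summed over $i$, they are at most $4\omega^4$ and $4q_0^4$.

Suppose that no stage fails. We claim that $|\bar u(x)|\le4\theta_i$ whenever $x$ enters stage $i$. This holds for $i=i^*$. If it holds for $i$, then $|G_i(x)|\le17\theta_i/4$. Since $17/64+1/64<1/2$, reduction modulo 1 loses nothing, and the estimate is within $\theta_i/2$ of $\bar u(x)$. If $x$ continues, then $|\bar u(x)|\le3\theta_i/2\le4\theta_{i-1}$. This proves the claim.

By Lemma 3.2, a positive $x$ is therefore never accepted. A negative $x$ is never rejected, and it is accepted at stage $0$ at the latest. By Markov's inequality, the probability that one of the two asserted bounds is violated is at most $4\omega^4/\varepsilon+4q_0^3/\varepsilon<\frac12$. ∎

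We can now assemble the program.

**Theorem 3.6.** *Let $I$ be any index function, and assume the $\gamma$-weak index reduction hypothesis. Let $0<\varepsilon\le1/16$ and $\Lambda=\gamma^{-1}\ln(1/\varepsilon)$. For every training sample there is a leveled $\mathscr H$-BP $T$ with $I(T)\le4\varepsilon$ and*

$$|T|=O\!\left(\frac{\Lambda\ln^2\Lambda}{\ln\ln\Lambda}\right),$$

*where the constant is absolute. For each fixed integer $r\ge1$, there is also such a program with depth $O_r(\Lambda)$ and size $O_r(\Lambda^{1+1/r})$.*

*Proof.* Repeat step 2 of the algorithm until the conclusion of Lemma 3.5 holds. Build a second test for the whole of $S$, with the labels exchanged and with index function $I(1-q)$.

The program runs the first test and sends accepted instances to a leaf $\ell_0$. It runs the second test on the other instances, sending those it accepts to $\ell_1$ and the rest to $\ell_2$. A constant number of additional nodes per level carry early decisions forward, so the program is leveled.

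The leaf $\ell_0$ receives at most $\varepsilon q_0m$ positive examples. Hence either $\hat p_{\ell_0}\le\varepsilon$ or $\hat q_{\ell_0}\le q_0$. In both cases it contributes at most $\varepsilon$ to $I(T)$. The same holds for $\ell_1$. The leaf $\ell_2$ receives at most $\varepsilon m$ examples of each label. Thus $I(T)\le4\varepsilon$.

Since $\sum_i(i+1)2^{-i}=4$, each test has $\sum_iN_i=O(\Lambda)$. In Lemma 3.4, take the shortest initial list of primes whose product is at least $64\max_iN_i$. By Chebyshev's estimates there are $O(\ln\Lambda/\ln\ln\Lambda)$ of them, each of size $O(\ln\Lambda)$. This gives the first bound. For the second, Bertrand's postulate supplies $r$ distinct primes of size $O_r(\Lambda^{1/r})$ with a large enough product. ∎

Solving for $\varepsilon$, a budget of $s$ nodes gives

$$\hat\varepsilon(T)\le I(T)\le\exp\left(-\Omega\left(\frac{\gamma s\ln\ln s}{\ln^2s}\right)\right)$$

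once $\gamma s\ln\ln s/\ln^2s$ exceeds an absolute constant. Given the numbers $q_0$ and $q$ for each test, which are read off from $I$, the construction uses an expected number of arithmetic operations and weak learner calls polynomial in $m$ and $\Lambda$.

## 4. LOWER BOUNDS

For $x\in\{0,1\}^n$, let $|x|$ be the number of ones. Take $\mathscr X$ to be the set of $x$ with $\big||x|-n/2\big|\ge\delta n$, take $f$ to be majority, and let $\mathscr H$ consist of the $n$ coordinates. On each instance, at least a fraction $\frac12+\delta$ of the coordinates are correct. By averaging, the $\delta$-weak learning hypothesis holds. By Lemma 2.1, so does the index reduction hypothesis for $I(q)=2\sqrt{q(1-q)}$, with $\gamma=2\delta^2$.

We first record the linear bound, which applies to all programs (compare [Fre95]).

**Lemma 4.1.** *For $\delta\le1/8$ and $\varepsilon<1/8$, there are an $n$ and a sample on which every $\mathscr H$-BP with training error at most $\varepsilon$ has at least $\ln(1/(8\varepsilon))/(32\delta^2)$ nodes.*

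*Proof.* Choose a uniform label $y$, and let each coordinate equal $y$ independently with probability $\frac12+2\delta$. For large $n$, some sample is within total variation distance $\varepsilon$ of this distribution.

A program with $s$ nodes depends on at most $s$ coordinates. Let $D_0,D_1$ be the laws of those coordinates given $y$. The error of the program under the distribution is at least

$$\tfrac12\sum\min(D_0,D_1)\ge\tfrac14\Big(\sum\sqrt{D_0D_1}\Big)^2\ge\tfrac14(1-16\delta^2)^s\ge\tfrac14e^{-32\delta^2s}.$$

This must be at most $2\varepsilon$. ∎

For the superlinear bound take $\delta=1/6$. Say that a program with leaves labeled $0$ and $1$ computes *gap majority* if it outputs $0$ whenever $|x|\le n/3$ and $1$ whenever $|x|\ge2n/3$.

The plan is as follows. We fix a few variables so that paths merge as much as they can. Most of a small program then acts by permutations. A zero-sum theorem allows us to change some zeros into ones without changing the output.

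Fix an integer $k\ge3$ and set

$$W=100k,\qquad J=200W^2+1,\qquad C=W^{5W},\qquad R=C^2,\qquad L_j=R^j.$$

Suppose that $L_J\le n$ and that $T$ is a leveled program with at most $(k-2)n$ nodes. Append fewer than $L_J$ levels of two nodes each, preserving the output, so that the number of levels is a multiple of $L_J$. There are now at most $kn$ nodes, and hence at most $kn$ levels. For $0\le j\le J$, divide the levels into consecutive *$j$-cells* of $L_j$ levels each.

A level is *wide* if it has more than $W$ nodes. At most $n/100$ levels are wide. A *window* is an interval of levels $[a,b]$, with $a\le b$, whose first level is not wide. Follow an input $x$ from every node of $V_a$. The nodes reached in $V_b$ form the *image* of the window, and their number is its *rank* under $x$.

A partial assignment $\rho$ *freezes* the window if these paths, before reaching level $b$, test only variables set by $\rho$. The image is then the same for all completions of $\rho$. Given any completion $x$, we can freeze a window by setting at most $W(b-a)$ further variables to their values in $x$.

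**Lemma 4.2.** *There are a partial assignment $\rho$ of at most $n/100$ variables and numbers $r(K)\in\{1,\dots,W+1\}$, one for each cell $K$, with the following properties.*

*(a) We have $r(\{a\})=\min(|V_a|,W+1)$, and $r(K)\le r(K')$ whenever $K'\subseteq K$.*

*(b) If $r(K)\le W$, then $K$ contains a frozen window of rank $r(K)$.*

*(c) If $K$ is a $j$-cell with $j\ge1$, then every window $[a,b]\subseteq K$ with $b-a\le CL_{j-1}$ has rank at least $r(K)$ under every completion of $\rho$.*

*Proof.* Start with the empty assignment and define $r$ on $0$-cells by (a). Windows $[a,a]$ give (b) for these cells.

For $j=1,\dots,J$, process the $j$-cells one at a time. Initialize $r(K)$ to the minimum of $r$ over the $(j-1)$-cells in $K$. While some window and some completion violate (c), freeze that window according to that completion and lower $r(K)$ to its rank. Later extensions of $\rho$ preserve all three properties.

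Each cell requires at most $W$ steps. The number of variables set is therefore at most

$$\sum_{j=1}^J\frac{kn}{L_j}\,W^2CL_{j-1}=\frac{JkW^2}{C}\,n\le\frac n{100}.\qquad∎$$

Next we choose a scale. Call a variable *rare* if it labels at most $W$ nodes. All but at most $n/100$ variables are rare. For $2\le j\le J$, let $B_j$ be the set of rare variables that label two nodes whose levels differ by a number in $(L_{j-2},L_j]$. A pair of nodes counts for at most two values of $j$, so $\sum_j|B_j|\le W^2n$.

Let $\Phi_j=\sum_KL_jr(K)$, the sum being over the $j$-cells. By Lemma 4.2(a), $kn\ge\Phi_0\ge\Phi_1\ge\dots\ge0$. Averaging over the $200W^2$ values $j=2,\dots,J$ gives one with

$$W(\Phi_{j-1}-\Phi_j)+|B_j|\le n/100.\tag{2}$$

Fix this $j$ and put $L=L_{j-1}$. Call the $j$-cells *large* and the $(j-1)$-cells *small*. A small cell $K'$ in a large cell $K$ is *slack* if $r(K')>r(K)$, and *tight* if $r(K')=r(K)\le W$. By (2), the slack cells contain at most $n/(100W)$ levels.

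In each tight cell choose a frozen window $[a,b]$ as in Lemma 4.2(b). Call $b$ an *anchor* and write $A_b$ for the image of the window. The computation on any completion of $\rho$ passes through every $A_b$.

A *link* is a pair $(b,b')$ of consecutive anchors in one large cell with $b'-b\le(C-1)L$. It *covers* the levels $b,\dots,b'-1$. It is *short* if its anchors lie in adjacent small cells, and *long* otherwise. A *chain* is a maximal sequence of links, each beginning where the previous one ends.

**Lemma 4.3.** *For every link $(b,b')$, every completion of $\rho$ maps $A_b$ bijectively onto $A_{b'}$. At most $n/50$ levels are uncovered, the long links cover at most $3n/(100W)$ levels, and there are at most $3kn/(CL)$ chains.*

*Proof.* Let the link lie in the large cell $K$, and let $[a,b]$ be the window of $b$. Paths from $A_b$ traverse the whole window of $b'$, so they end in $A_{b'}$. Their endpoints form the image of $[a,b']$. Since $b'-a\le CL$, Lemma 4.2(c) shows that there are at least $r(K)$ endpoints. Both $A_b$ and $A_{b'}$ have $r(K)$ elements, so the map is a bijection.

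A tight cell with two tight neighbors in the same large cell is completely covered. An uncovered level therefore lies in one of the following:

- a large cell with $r(K)=W+1$, all of whose levels are wide;
- a slack cell or a neighbor of one;
- the first or last small cell of a large cell.

These account for at most $n/100+3n/(100W)+2kn/R\le n/50$ levels.

A long link passes over $u\ge1$ small cells, all slack, and covers at most $(u+2)L\le3uL$ levels. Different links pass over different cells, which gives the bound for long links.

Finally, a chain ends either at the last anchor of a large cell or just before a gap of more than $(C-1)L$ levels. There are at most $kn/(RL)+kn/((C-1)L)\le3kn/(CL)$ such places. ∎

We use the following theorem of van Emde Boas and Kruyswijk, in the form proved by Meshulam [Mes90]. *In a finite abelian group $G$ whose largest element order is $E$, every sequence of more than $E(1+\log(|G|/E))$ elements has a nonempty subsequence with sum zero.* In particular, more than $E^2\nu$ elements suffice in $\mathbb Z_E^\nu$.

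For a set $Y$ of variables, let $x^Y$ denote $x$ with those variables flipped, and write $x^i$ for $x^{\{i\}}$.

**Lemma 4.4.** *Let $x$ be a completion of $\rho$ with at least $n/3$ zeros. There is a nonempty set $Y$ of variables, all zero in $x$ and not set by $\rho$, such that $x^Y$ and $x$ reach the same leaf.*

*Proof.* In a link $(b,b')$, call the paths from $A_b$ to $A_{b'}$ under $x$ its *strands*. There are at most $W$ strands, and they are node-disjoint by Lemma 4.3. A variable *touches* the link if a strand tests it at a level covered by the link.

*Discarding variables.* From the variables that are zero in $x$, discard:

1. those that are set by $\rho$, are not rare, or belong to $B_j$ (at most $3n/100$);
2. those tested by the computation on $x$ at an uncovered level (at most $n/50$);
3. those that touch a long link (at most $3n/100$);
4. those tested by a strand in the last $L_{j-2}$ levels covered by its link (at most $(kn/L)WL_{j-2}=kWn/R\le n/1000$).

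The remaining set $Z$ has at least $n/4$ elements.

A variable of $Z$ touches at most one link of each chain. Indeed, if it touched two, then by item 4 the two tests would be more than $L_{j-2}$ levels apart. They lie in one large cell, so the variable would belong to $B_j$.

*Removing interactions.* For distinct $i,i'\in Z$, draw an arc from $i$ to $i'$ if some link $(b,b')$ touched by $i$ has the following property: under $x$ or under $x^i$, a path from $A_b$ tests $i'$ before reaching level $b'$.

The variable $i$ touches at most $W$ links, each covering at most $2L$ levels. Its out-degree is therefore at most $4LW^2$. The underlying graph has average degree at most $8LW^2$, so it has an independent set $Z'$ with

$$|Z'|\ge\frac n{36LW^2}.$$

Let $Y\subseteq Z'$. If no member of $Y$ touches a link, then its strands are unchanged under $x^Y$. Otherwise exactly one $i\in Y$ touches it. The paths from $A_b$ under $x^i$ test no other member of $Y$ in this link, so they are also the paths under $x^Y$.

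*Making the permutations commute.* In each chain $\Gamma$, identify the sets $A_b$ with one another along the strands, so that $x$ acts as the identity in every link. For $i\in Z'$, let $\pi_{i,\Gamma}$ be the permutation induced by $x^i$ in the link of $\Gamma$ that $i$ touches. If there is no such link, let it be the identity.

Write $\|\pi\|$ for the number of points moved by $\pi$. A strand that does not test $i$ is unchanged. Since strands are disjoint and $i$ is rare,

$$\sum_\Gamma\|\pi_{i,\Gamma}\|\le W.\tag{3}$$

Independently for each chain, choose a random permutation $\sigma_\Gamma$. Give each nonidentity permutation $\pi$ probability $W^{-2\|\pi\|}$, and give the identity the remaining probability. This is possible because at most $W^u$ permutations move exactly $u$ points, and $\sum_{u\ge2}W^{-u}<1$.

Keep $i$ if every $\pi_{i,\Gamma}$ is either the identity or $\sigma_\Gamma$. By (3), this happens with probability at least $W^{-2W}$. Fix a choice of the $\sigma_\Gamma$ for which the set $Z''$ of kept variables satisfies

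$$|Z''|\ge\frac n{36LW^{2W+2}}.$$

*Cancelling the permutations.* Let $\nu$ be the number of chains and let $E=W!$. Associate with $i\in Z''$ the vector in $\mathbb Z_E^\nu$ whose $\Gamma$-coordinate is $0$ if $\pi_{i,\Gamma}$ is the identity, and $1$ otherwise. By Lemma 4.3,

$$E^2\nu\le W^{2W}\,\frac{3kn}{CL}=\frac{3kn}{LW^{3W}}<|Z''|.$$

Hence the vectors of some nonempty $Y\subseteq Z''$ sum to zero. Under $x^Y$, the map across each chain $\Gamma$ is a power of $\sigma_\Gamma$ whose exponent is divisible by $W!$. It is therefore the identity.

Now follow the computations on $x$ and $x^Y$ from the root. If they agree at an uncovered level, then by item 2 they agree at the next level. If they agree at the first anchor of a chain, then they agree at its last anchor. Thus they reach the same leaf. ∎

**Theorem 4.5.** *Every leveled program for gap majority on $n$ variables has $\Omega\big(n(\ln n/\ln\ln n)^{1/3}\big)$ nodes.*

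*Consequently, for every sufficiently large $t$ there are a class $\mathscr H$ satisfying the $\frac16$-weak learning hypothesis and a sample on which every leveled $\mathscr H$-BP with training error at most $e^{-t}$ has size*

$$\Omega\!\left(t\left(\frac{\ln t}{\ln\ln t}\right)^{1/3}\right).$$

*Proof.* Since $\ln L_J=O(k^3\ln k)$, the condition $L_J\le n$ holds for $k=\lfloor c(\ln n/\ln\ln n)^{1/3}\rfloor$, where $c$ is a small absolute constant and $n$ is large.

Suppose that a leveled program with at most $(k-2)n$ nodes computes gap majority, and take $\rho$ from Lemma 4.2. Setting all other variables to zero gives an input with at most $n/100$ ones, whose output is $0$. Among the completions of $\rho$ with output $0$, choose $x$ with the most ones. Then $|x|<2n/3$. Lemma 4.4 gives a completion with more ones and the same output, a contradiction.

For the second assertion, let $n=\lfloor t/\ln2\rfloor$ and $\delta=1/6$, and let $S$ contain each point of $\mathscr X$ once. Since $|S|<2^n\le e^t$, a program with training error at most $e^{-t}$ makes no errors on $S$. It therefore computes gap majority. ∎

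Since $I(T)\ge\hat\varepsilon(T)$, both lower bounds also apply to the index.

## 5. SUMMARY AND OPEN PROBLEMS

For every index function, the square root in the theorem of [MM02] can be replaced by a polylogarithmic loss. By Lemma 4.1, the resulting size is optimal up to that loss, jointly in $\gamma$ and $\varepsilon$, among all branching programs. For leveled programs some loss is unavoidable. When $\gamma\le1/18$ is fixed, the worst-case size needed for index $e^{-t}$ lies between constant multiples of

$$t\left(\frac{\ln t}{\ln\ln t}\right)^{1/3}\qquad\text{and}\qquad t\,\frac{\ln^2t}{\ln\ln t}.$$

Three questions remain. The first is the correct power of the logarithm. The second is whether the superlinear bound extends to programs that are not leveled. Our proof does not cover them, because an edge may jump over a frozen window. The third is whether nearly linear size is possible when the weak learner may be called only on unweighted subsets of the training sample.
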